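# How Many Rounds Does It Take to Steer Multiplicative Weights Update in Zero-Sum Games?

Claude

*Autonomous unpublished manuscript*

Bailey and Piliouras proved that Multiplicative Weights Update (MWU) with fixed step sizes moves away from the interior equilibria of zero-sum games. They also sketched an exception: in almost every $2\times2$ game with an interior equilibrium, three rounds with freely chosen nonnegative step sizes end arbitrarily close to it. We ask how far this exception extends. We prove that in almost every $m\times n$ zero-sum game with $2\le m\le n$, from every fully mixed start, fewer than $2^m+3m$ rounds reach any prescribed accuracy. The step sizes depend on the game, the start and the accuracy, but the bound on the number of rounds depends only on $m$. We complement this in three directions:

- **Lower bound:** On an open set of $m\times m$ games with a fully mixed equilibrium, every schedule needs $2m-2$ rounds from a positive-measure set of starts. For almost all of these games and starts, $2m$ rounds suffice.
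- **Low rank:** For rank-two games in general position, ignoring a null set of starts, the worst case is $2m+O(1)$ rounds.
- **Dynamics:** For games in general position and generic starts, the upper bound extends to Follow-the-Regularized-Leader with the standard regularizers.

Whether polynomially many rounds suffice without a rank restriction remains open.

## 1 INTRODUCTION

When two agents play a zero-sum game with an interior equilibrium using MWU, their strategies spiral outwards. Bailey and Piliouras [2] proved this by showing that the K-L divergence from the equilibrium never decreases. A weighted version of their argument allows the agents to use different step sizes, provided that the ratio between them is fixed.

Some condition of this kind is needed. Appendix B of [2] describes how to defeat the repulsion in a $2\times2$ game. One agent waits while the other moves to her equilibrium strategy, and then they exchange roles. With unbounded steps, three rounds give any desired accuracy.

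That argument is one-dimensional. An agent with two strategies who moves in the right direction must pass through her equilibrium strategy. With three or more strategies, one update traces a curve that typically misses it, and a long update sends her to a vertex. Moreover, the size of the problem does not obviously bound the number of rounds. Iterative methods known to finish in a bounded number of steps, such as conjugate gradients, rely on linear gradients, whereas MWU is nonlinear.

We show that a bound nevertheless exists in almost every zero-sum game, because MWU with long steps can carry out a pivoting algorithm for linear programming. Suppose that the row player is close to a strategy against which several columns are tied. A long column update then turns a tiny change in her strategy into an arbitrary change in the weights of those columns. A long row update does the same in the other direction. Control over several coordinates can therefore be passed back and forth between the agents. Each row update contributes one more free parameter, its length, which is used to bring in one more row.

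### 1.1 Results

We begin with games in general position, an explicit condition satisfied by almost every game and by Rock-Paper-Scissors. Let $F$ be the number of distinct best-response sets of the row player, and let $s$ be the size of her equilibrium support. Theorem 3.1 shows that, from almost every start, $F+s$ rounds end arbitrarily close to the equilibrium. The equilibrium need not be interior. In Rock-Paper-Scissors the construction takes six rounds.

For rank-two games with $m$ rows this bound is at most $2m+4$, and for every fixed rank it is polynomial (Corollary 3.7). In almost every game, $2m$ preliminary rounds remove the exceptional starts, which gives the bound $2^m+3m$ (Theorem 3.8).

We then show that the three rounds of [2] must grow at least linearly with the size of the game. Theorem 4.1 gives a rank-two game, and an open set of games with a fully mixed equilibrium, in which $2m-2$ rounds are needed from the uniform start and from an open set of starts. On both families the upper and lower bounds agree up to an additive constant. For fully mixed equilibria we also show that exact arrival is impossible, and that the steps must grow polynomially in the inverse accuracy (Proposition 4.2). Section 5 treats other regularizers.

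These results describe what step sizes can do, and they do not give a learning algorithm. Our schedules use full knowledge of the game and the start, and only the final iterate is guaranteed to be near the equilibrium.

### 1.2 Related Work

*Step sizes in zero-sum games.* The closest result is Proposition 3.7 of [2], with the sketch in its Appendix B. We know of no earlier accuracy-independent bound for MWU beyond $2\times2$ games. Bowling and Veloso [3] obtained asymptotic convergence of gradient dynamics in $2\times2$ games by letting the losing agent learn faster. Shugart and Altschuler [14] made unconstrained gradient descent-ascent converge using steps that are sometimes negative. They also showed that no nonnegative schedule converges from all starts. That obstruction is volume expansion, which Cheung and Piliouras [4] studied for MWU. It does not apply here, since our schedules depend on the start.

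*Modified updates.* Optimistic MWU converges in the last iterate [6, 12], also with unequal step sizes [8]. These results change the update rule, and their convergence is asymptotic.

*Finite methods and lower bounds.* Conjugate gradients [10] is the model of an iterative method that terminates. Hadiji et al. [9] proved a linear lower bound on the first-order queries needed to find an exact equilibrium of an unknown game. Query bounds do not cover our setting, because our step sizes may depend on the whole matrix.

*Borrowed ideas.* Our pivot rule is essentially the primal-dual method of Dantzig, Ford and Fulkerson [5]. Turning an orbit of a singular limit into a true orbit is the idea of the anti-integrable limit [1], and using sensitivity to reach a target appears in [13]. Appendix A uses color refinement; see [7]. Our lower bound follows the familiar pattern in optimization in which one new coordinate becomes useful per round.

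## 2 DEFINITIONS

### 2.1 Zero-Sum Games and General Position

A game is a matrix $A\in\mathbb R^{m\times n}$ with $m,n\ge2$. The row player selects $x\in\Delta_m$ and receives $x^\top Ay$. The column player selects $y\in\Delta_n$ and pays this amount. For a set $J$ of indices, $\mathbb R^J$ denotes the vectors supported on $J$. We write $|z|$ for the $\ell_1$ norm.

For a nonzero $W\ge0$, let $\mathrm{BR}(W)$ be the set of rows maximizing $(AW)_i$. Sets of this form are *best-response sets*. Their number is denoted $F$, so $F\le2^m-1$.

A game is in *general position* if no mixed strategy of either player with support of size $k$ gives the same payoff to $k+1$ pure strategies of the opponent. Almost every game is in general position. Indeed, a violation means that some $(k+1)\times k$ submatrix of $A$ or $A^\top$ becomes a singular matrix when a column of ones is appended.

### 2.2 Multiplicative Weights Update

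Let $\Lambda(p)_i=e^{p_i}/\sum_l e^{p_l}$. The agents keep score vectors $p^t,q^t$ and play $x^t=\Lambda(p^t)$ and $y^t=\Lambda(q^t)$. In round $t$, with step sizes $a_t,b_t\ge0$,

$$p^t=p^{t-1}+a_tAy^{t-1},\qquad q^t=q^{t-1}-b_tA^\top x^{t-1}.\tag{MWU}$$

In the notation of [2], $a_t=\ln(1+\epsilon_{1t})$ and $b_t=\ln(1+\epsilon_{2t})$. A *start* is a fully mixed profile $(x^0,y^0)$.

A start *can be steered in $T$ rounds* if, for every $\delta>0$, some choice of nonnegative step sizes puts $(x^T,y^T)$ within distance $\delta$ of a Nash equilibrium. By continuity, requiring strictly positive step sizes gives the same notion.

## 3 STEERING MULTIPLICATIVE WEIGHTS UPDATE

**Theorem 3.1.** *Let $A$ be in general position, and let $s$ be the size of the row player's equilibrium support. There are finitely many hyperplanes through the origin of $\mathbb R^n$ such that every start with $y^0$ outside them can be steered in $F+s$ rounds. Accuracy $\delta$ is attained with steps of size $O(\delta^{-(F+s)/2})$, where the constant depends on the game and the start.*

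The proof has two parts. We first construct an idealized sequence of pivots, in which the agents play exact best responses and we break ties as we please. We then show that MWU can follow this sequence, although its step sizes are its only freedom.

### 3.1 Pivoting

For a set $S$ of indices, let $[w]_S=(w_i-w_{\min S})_{i\in S\setminus\{\min S\}}$. This vector vanishes exactly when $w$ is constant on $S$.

For a nonempty set $I$ of rows, consider the game in which the row player is restricted to $I$ and the column player is unrestricted. Call its value $v(I)$.

**Lemma 3.2.** *Let $A$ be in general position. The game restricted to $I$ has a unique equilibrium $(x(I),y(I))$. Its supports $S$ and $J$ have the following properties.*

1. *$|S|=|J|$, and $J$ is the set of all column best responses to $x(I)$.*
2. *The map $d\mapsto[A^\top d]_J$ is a bijection from the sum-zero vectors of $\mathbb R^S$ onto $\mathbb R^{|J|-1}$.*
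3. *If a row $i$ satisfies $(Ay(I))_i>v(I)$, then $v(S\cup\{i\})>v(I)$, and $Z\mapsto[AZ]_{S\cup\{i\}}$ is a bijection from $\mathbb R^J$ onto $\mathbb R^{|S|}$.*

*Proof.* Take any equilibrium $(x,y)$ of the restricted game, with supports $S$ and $J$. The rows of $S$ are tied against $y$, so $|S|\le|J|$. The best responses to $x$ include $J$, and there are at most $|S|$ of them. This proves (1). It also shows that no row outside $S$ earns exactly $v(I)$ against $y$.

Suppose that $d\in\mathbb R^S$ is nonzero, sums to zero, and has $[A^\top d]_J=0$. Move from $x$ along $d$ until a coordinate vanishes. The resulting strategy ties $|S|$ columns with a support of size less than $|S|$, which contradicts general position. Counting dimensions gives (2). In the same way, $d\mapsto[Ad]_S$ is injective on the sum-zero vectors of $\mathbb R^J$.

Any optimal $x'$ forms an equilibrium with $y$, so it is supported in $S$ and ties $J$. By (2), $x'=x$. Likewise $y$ is unique.

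For (3), note that $(x,y)$ is also the equilibrium of the game restricted to $S$. If $v(S\cup\{i\})=v(S)$, then $y(S\cup\{i\})$ is optimal in that game and equals $y$. This contradicts $(Ay)_i>v(S)$. Finally, let $Z\in\mathbb R^J$ with $AZ$ constant on $S\cup\{i\}$. Injectivity applied to $Z-(\sum_jZ_j)y$ shows that $Z$ is a multiple of $y$. Row $i$ is not tied with $S$ against $y$, so $Z=0$. □

Call $S$ a *basis* if $x(S)$ has support $S$, and write $J(S)$ for the support of $y(S)$. Singletons are bases, and so is the support of every $x(I)$. A row $i$ is *improving* for $S$ if $(Ay(S))_i>v(S)$. If there is no improving row, then $(x(S),y(S))$ is the equilibrium of the whole game.

In the next definition, $W_k$ stands for the column player's past play, weighted by the row player's step sizes.

**Definition 3.3.** Let $W_1\in\mathbb R^n$ be positive. A *plan of length $K$ from $W_1$* is a sequence $Z_1,\dots,Z_{K-1}$ such that, with $W_{k+1}=W_k+Z_k$ and $S_k=\mathrm{BR}(W_k)$:

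1. Every $S_k$ is a basis, and $S_K$ has no improving row.
2. $Z_k$ is positive on $J(S_k)$ and zero elsewhere.
3. For $k<K$, there is a set $I_{k+1}$, consisting of $S_k$ and one improving row, such that $S_{k+1}$ is the support of $x(I_{k+1})$. Moreover, every nonempty subset of $I_{k+1}$ is a best-response set.

**Lemma 3.4.** *Let $A$ be in general position. Every positive $W_1$ outside finitely many hyperplanes through the origin has a plan with $|S_1|=1$.*

*Proof.* Let $L_S=\{W\in\mathbb R^n:[AW]_S=0\}$. We prove the following claim for every basis $S$, by descending induction on $v(S)$:

> The positive vectors $W$ that have $\mathrm{BR}(W)=S$ and have no plan lie in finitely many proper subspaces of $L_S$.

The lemma is the case of singletons, together with the observation that a tie between two rows confines $W_1$ to a hyperplane.

If $S$ has no improving row, every such $W$ has a plan of length one. Otherwise, let $W$ be positive, with $\mathrm{BR}(W)=S$ and no plan. Put $J=J(S)$. Along the ray $W+\tau y(S)$ the rows of $S$ stay tied. There is a first $\tau>0$ at which another row $i$ joins them, and this row is improving. Put

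$$I=S\cup\{i\},\qquad W^\circ=W+\tau y(S).$$

There are finitely many possibilities for $i$, and we treat each separately.

By Lemma 3.2(3), $\mathbb R^n=L_I\oplus\mathbb R^J$, and $W^\circ$ is the projection of $W$ onto $L_I$. This projection maps $L_S$ onto $L_I$, since $L_I\subseteq L_S$. It therefore suffices to place $W^\circ$ in one of finitely many proper subspaces of $L_I$.

*Case 1: $\mathrm{BR}(W^\circ)$ contains a row $i'\notin I$.* Then $W^\circ\in L_{I\cup\{i'\}}$. The polytope $L_I\cap\Delta_n$ is nonempty and is defined by nonnegativity and $|I|$ equations. It has a vertex with support of size at most $|I|$. By general position this vertex does not tie the rows of $I\cup\{i'\}$. Hence $L_{I\cup\{i'\}}$ is a proper subspace of $L_I$.

*Case 2: $\mathrm{BR}(W^\circ)=I$.* By Lemma 3.2(3), adding a small $Z\in\mathbb R^J$ to $W^\circ$ produces any desired small differences among the rows of $I$. The other rows stay below them, and $\tau y(S)+Z$ stays positive on $J$. In particular, every nonempty subset of $I$ is a best-response set.

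Let $S'$ be the support of $x(I)$, and let $E=\mathbb R^J\cap L_{S'}$. The set

$$\mathcal O=\{W^\circ+Z:\ Z\in E,\ \ \mathrm{BR}(W^\circ+Z)=S',\ \ \tau y(S)+Z>0\text{ on }J\}$$

is nonempty and open in the affine space $W^\circ+E$. A plan from a point of $\mathcal O$ would extend to a plan from $W$, so no point of $\mathcal O$ has one.

Since $v(S')=v(I)>v(S)$, the induction hypothesis covers $\mathcal O$ by a fixed finite family of proper subspaces of $L_{S'}$. One member $H$ of this family must contain all of $W^\circ+E$, and hence both $W^\circ$ and $E$. Since $L_{S'}=L_I\oplus E$, the subspace $H$ cannot also contain $L_I$. Thus $W^\circ$ lies in the proper subspace $H\cap L_I$ of $L_I$. □

**Lemma 3.5.** *A plan with $|S_1|=1$ has $2K\le F+s$. If every nonempty set of rows is a basis, then $K=m$.*

*Proof.* Put $I_1=S_1$, and let $d_k=|I_k\setminus S_k|$ be the number of rows dropped at stage $k$. One row enters at every stage, so $s=|S_K|=K-\sum_kd_k$.

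The $2^{d_k}$ sets between $S_k$ and $I_k$ are best-response sets, and all have value $v(S_k)$. These values increase strictly with $k$, so no set is counted twice. Therefore

$$F\ge\sum_k2^{d_k}\ge K+\sum_kd_k=2K-s.$$

If every nonempty set is a basis, then all $d_k$ vanish and $K=s=m$. □

### 3.2 Following a Plan with MWU

**Proposition 3.6.** *Let $A$ be in general position, and let $(x^0,y^0)$ be a start. Suppose that there is a plan of length $K$ from $W_1=y^0$ with $|S_1|=1$. For every sufficiently small $\theta>0$, some schedule of $2K$ rounds ends within $O(\theta)$ of the equilibrium. In odd rounds only the row player moves, with step $O(1/\theta)$. In round $2k$ only the column player moves, with step $\theta^{-k}$.*

*Proof.* The trajectory is very sensitive to the step sizes. We therefore take the intermediate strategies as unknowns and solve for all of them at once.

*Prescribing part of a strategy.* Let $S$ be a set of indices, let $i_0=\min S$, and let $u\in\mathbb R^S$ be positive on $S$. For a score vector $p$, define $\Lambda_S(u;p)=\Lambda(\tilde p)$, where

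$$\tilde p_i=\ln u_i-\ln u_{i_0}\quad(i\in S),\qquad \tilde p_i=p_i-p_{i_0}\quad(i\notin S).$$

This map is continuous and has two properties.

- (a) If $[p-\ln u]_S=0$, then $\Lambda_S(u;p)=\Lambda(p)$.
- (b) If $p_i\le p_{i_0}-G$ for all $i\notin S$, then $\Lambda_S(u;p)=u/|u|+O(e^{-G})$.

*The unknowns.* Write $J_k=J(S_k)$. Let

$$\xi=(u_1,\dots,u_K;\ z_1,\dots,z_{K-1}),$$

where $u_k\in\mathbb R^{S_k}$ has coordinate sum one and $z_k\in\mathbb R^{J_k}$. We also fix $z_K=y(S_K)$. Let $\xi^\circ$ be the point with $u_k=x(S_k)$ and $z_k=Z_k$.

By Definition 3.3 and Lemma 3.2(1), there are $\gamma>0$ and a closed ball $\mathcal B$ centered at $\xi^\circ$ on which the following hold for all $k$:

- $u_k$ is positive on $S_k$, and $z_k$ is positive on $J_k$.
- Every entry of $A(y^0+\sum_{l<k}z_l)$ in $S_k$ exceeds every entry outside $S_k$ by at least $2\gamma$.
- Every entry of $-A^\top u_k$ in $J_k$ exceeds every entry outside $J_k$ by at least $2\gamma$.

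*A candidate trajectory.* For $\xi\in\mathcal B$, set $p_1=p^0+\theta^{-1}Ay^0$ and $q_0=q^0$. For $k=1,\dots,K$ define, in this order,

$$\begin{aligned}
\tilde x_k&=\Lambda_{S_k}(u_k;p_k), & q_k&=q_{k-1}-\theta^{-k}A^\top\tilde x_k,\\
\tilde y_k&=\Lambda_{J_k}(z_k;q_k), & p_{k+1}&=p_k+\theta^{-1}|z_k|\,A\tilde y_k .
\end{aligned}\tag{1}$$

All of these are continuous in $\xi$. We claim that, uniformly on $\mathcal B$ as $\theta\to0$,

$$\begin{aligned}
\theta p_k&=A\Big(y^0+\sum_{l<k}z_l\Big)+O(\theta), & \tilde x_k&=u_k+O(\theta),\\
\theta^kq_k&=-A^\top u_k+O(\theta), & \tilde y_k&=z_k/|z_k|+O(\theta).
\end{aligned}\tag{2}$$

The first estimate holds for $k=1$. It implies the second by (b) with $G=\gamma/\theta$. The second implies the third, because $\theta^{k-1}q_{k-1}$ is bounded. The third implies the fourth by (b) with $G=\gamma/\theta^k$. The fourth gives the first estimate for $k+1$, which completes the induction.

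*The consistency equations.* Let $\ell_k$ equal $\ln u_k$ on $S_k$ and zero elsewhere. Consider the system

$$\theta^k\,[\,q_k-\ln z_k\,]_{J_k}=0\qquad(1\le k\le K),\tag{3}$$

$$[\,\theta p_{k+1}-\theta\ell_{k+1}-AW_{k+1}\,]_{I_{k+1}}=0\qquad(1\le k<K).\tag{4}$$

Let $\Phi_\theta(\xi)$ collect the left-hand sides. By (2), $\Phi_\theta(\xi)=\mathcal L(\xi-\xi^\circ)+O(\theta)$ uniformly on $\mathcal B$, where the linear map $\mathcal L$ has the components

$$-\big[A^\top(u_k-x(S_k))\big]_{J_k}\qquad\text{and}\qquad\Big[A\sum_{l\le k}(z_l-Z_l)\Big]_{I_{k+1}}.$$

This map is block triangular. Its diagonal blocks are bijections by Lemma 3.2(2) and (3), so $\mathcal L$ is invertible.

The continuous map $\xi\mapsto\xi-\mathcal L^{-1}\Phi_\theta(\xi)$ takes values within $O(\theta)$ of $\xi^\circ$. For small $\theta$ it maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, which solves (3) and (4) and satisfies $\xi=\xi^\circ+O(\theta)$.

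*The candidate is a true trajectory.* At this solution, (3) and (a) give $\tilde y_k=\Lambda(q_k)$. The vector $AW_{k+1}$ is constant on $S_{k+1}\subseteq I_{k+1}$, so (4) and (a) give $\tilde x_{k+1}=\Lambda(p_{k+1})$. Since $S_1$ is a singleton, (a) also gives $\tilde x_1=\Lambda(p_1)$.

Thus (1) is exactly (MWU) with $a_1=1/\theta$, $b_{2k}=\theta^{-k}$, $a_{2k+1}=|z_k|/\theta$, and all other steps zero. After round $2K$ the profile is

$$(\tilde x_K,\tilde y_K)=(x(S_K),y(S_K))+O(\theta),$$

and $(x(S_K),y(S_K))$ is the equilibrium. □

*Proof of Theorem 3.1.* Lemma 3.4 supplies a plan, and Lemma 3.5 bounds its length. Apply Proposition 3.6 with $\theta$ a small multiple of $\delta$, and add idle rounds if $2K<F+s$. □

As an example, take Rock-Paper-Scissors. The game restricted to Rock and Paper has optimal strategy $(1/3,2/3)$, so by symmetry every nonempty set of rows is a basis. Hence $K=3$, and almost every start can be steered in six rounds.

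### 3.3 Low Rank and Arbitrary Starts

**Corollary 3.7.** *Let $A$ be in general position and have rank at most $r$. Almost every start can be steered in $2m+4$ rounds if $r=2$, in $6m$ rounds if $r=3$, and in $O(m^{\lfloor r/2\rfloor})$ rounds for each fixed $r\ge2$.*

*Proof.* The convex hull of the rows of $A$ is a polytope of dimension at most $r$ with at most $m$ vertices. Each best-response set consists of the rows lying on one of its nonempty faces. There are at most $2m+1$ such faces in dimension at most two. In dimension three there are at most $6m-9$, by Euler's formula. For fixed $r$, the upper bound theorem [11] gives $O(m^{\lfloor r/2\rfloor})$ faces. Finally, Lemma 3.2(2) gives $s\le r+1$. □

The exceptional hyperplanes can be left in a few preliminary rounds.

**Theorem 3.8.** *Let $2\le m\le n$. In almost every $m\times n$ zero-sum game, every start can be steered in fewer than $2^m+3m$ rounds.*

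The proof is in Appendix A. If $m>n$, the same bound holds with $n$ in place of $m$, by exchanging the players.

## 4 LOWER BOUNDS

### 4.1 The Number of Rounds

Call a start *ordered* if $x^0_1\ge\dots\ge x^0_m$ and $y^0_1\ge\dots\ge y^0_m$. The ordered starts include the uniform start and contain an open set.

**Theorem 4.1.** *For every $m\ge2$ there are*

1. *an $m\times m$ game of rank two in general position, and*
2. *a nonempty open set of $m\times m$ games, each with a unique equilibrium, which is fully mixed,*

*such that from every ordered start, and for all nonnegative step sizes, $|y^t-y^*|>1/4$ for all $t\le2m-3$. Here $y^*$ is the column player's equilibrium strategy. In almost every game of the second family, almost every start can be steered in $2m$ rounds.*

*Proof.* Number the strategies of both players together, giving row $i$ the number $2i-1$ and column $j$ the number $2j$. For $k$ and $l$ of opposite parity, let $U(k,l)=-U(l,k)$ be the payoff of strategy $k$ against $l$. Put $D_k(l)=U(k,l)-U(k+2,l)$. Consider the following condition, for all $2\le k\le2m-2$:

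$$D_k(l)>0\ \text{ for } l<k,\qquad D_k(k-1)>\sum_{l>k}|D_k(l)|.\tag{5}$$

Here $l$ ranges over the opponent's strategies. The games satisfying (5) form an open set.

*Condition (5) limits progress.* We claim that after $t$ rounds, the score of $k$ is at least the score of $k+2$ whenever $t+1\le k\le2m-2$. For $t=0$ this says that the start is ordered.

Assume the claim for $t$, and let $k\ge t+2$. Since $k-1\ge t+1$, the opponent gives $k-1$ at least as much probability as each of her later strategies. By (5), the current payoff of $k$ is at least that of $k+2$. A nonnegative step therefore preserves the order of their scores, which proves the claim.

Taking $k=2m-2$ gives $y^t_m\le y^t_{m-1}$ for $t\le2m-3$. It remains to find games that satisfy (5) and have $y^*_m-y^*_{m-1}>1/4$.

*The rank-two game.* Let $\sigma_k=2^{-k}$, and let $R$ be the game

$$U(k,l)=\sigma_k\sigma_l(\sigma_l-\sigma_k).$$

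It has rank two. Against any mixed strategy, the payoff of $k$ is a strictly concave quadratic in $\sigma_k$, so no three strategies tie. Against a pure strategy $l$, a tie between $k$ and $k'$ requires $\sigma_k+\sigma_{k'}=\sigma_l$. This is impossible for distinct powers of two, so $R$ is in general position.

The last row is the best response to the last column, and the last column is the only one that beats the last row. Hence $y^*_m=1$.

To check (5), compute $D_k(l)=\frac34\sigma_k\sigma_l(\sigma_l-\frac54\sigma_k)$. This is positive for $l<k$, and

$$D_k(k-1)=\tfrac98\sigma_k^3,\qquad\sum_{l>k}|D_k(l)|\le\tfrac{15}{16}\sigma_k^2\cdot\tfrac23\sigma_k=\tfrac58\sigma_k^3 .$$

*The fully mixed games.* Let $B$ be the game with $U(k,k-1)=\sigma_k$ and $U(k,l)=0$ for $|k-l|>1$. As a matrix, $B_{ii}=-4^{-i}$, $B_{i,i-1}=2\cdot4^{-i}$, and the other entries vanish.

For every nonempty set $I$, the principal submatrix $-B_{II}$ is triangular, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore nonnegative with positive diagonal. Normalizing $(-B_{II})^{-\top}\mathbf 1$ and $(-B_{II})^{-1}\mathbf 1$ gives strategies with support $I$ that tie the columns and the rows in $I$ at a negative payoff. Columns outside $I$ concede a nonnegative payoff, so they are strictly worse for the column player. These strategies thus form an equilibrium of the game restricted to $I$.

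For the full set of rows we get a fully mixed equilibrium. It is unique because $B$ is invertible. The negative value gives $y^*_i>2y^*_{i-1}$. Hence $y_m^*>1/2$ and $y^*_m-y^*_{m-1}>1/4$. Invertibility, positivity of these strategies and the strict inequalities all persist in an open neighborhood $\mathcal N$ of $B$.

For $B$ we have $D_k(l)\ge0$ when $l<k$. We also have $D_k(k-1)=\sigma_k$ and $\sum_{l>k}|D_k(l)|\le\frac78\sigma_k$. By the triangle inequality, $B+\varepsilon R$ satisfies (5) for every $\varepsilon>0$. The games of $\mathcal N$ that satisfy (5) therefore form the required nonempty open set.

Almost all of these games are in general position, and in them every nonempty set of rows is a basis. Lemmas 3.4 and 3.5 and Proposition 3.6 steer almost every start in $2m$ rounds. □

Thus, among rank-two games in general position and up to null sets of starts, the worst case lies between $2m-2$ and $2m+4$ rounds. In particular, unlike for conjugate gradients, no bound in terms of the rank alone is possible.

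### 4.2 The Size of the Steps

**Proposition 4.2.** *Suppose that $A$ has entries in $[-1,1]$ and a fully mixed equilibrium $(x^*,y^*)$. Let $H_t=D_{KL}(x^*\|x^t)+D_{KL}(y^*\|y^t)$ and $\eta_t=\max\{a_t,b_t\}$. Then*

$$H_t\ge\frac{H_{t-1}}{2+16\eta_t^2}.$$

*Consequently, no other start reaches $(x^*,y^*)$ exactly, and $H_T\le\delta$ requires a round with $2+16\eta_t^2\ge(H_0/\delta)^{1/T}$.*

*Proof.* Let $(x,y)$ be the profile before round $t$. Let $f,g$ be the two divergences before the round, and $f',g'$ those after it. Put $w=(x-x^*)^\top A(y-y^*)$, which is the row player's payoff minus the value of the game. Jensen's inequality, as in [2, Theorem 3.1], gives

$$f'\ge f+a_tw,\qquad g'\ge g-b_tw.$$

Pinsker's inequality gives $|w|\le2\sqrt{fg}$.

By symmetry, assume $w\le0$. Then $g'\ge g$ and $f'\ge f-2\eta_t\sqrt{fg}$. If $f\ge16\eta_t^2g$, then $f'\ge f/2$, so $H_t\ge H_{t-1}/2$. Otherwise $H_{t-1}\le(1+16\eta_t^2)g\le(1+16\eta_t^2)H_t$. □

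## 5 EXTENSIONS

In Follow-the-Regularized-Leader (FTRL) the scores are updated as in (MWU), but each agent uses the choice map

$$\Lambda(p)=\operatorname*{argmax}_{x\in\Delta}\ \langle p,x\rangle-h(x).$$

We assume that each agent's regularizer $h$ is continuous and strictly convex on her simplex. We also assume that its restriction to each face is differentiable in the relative interior of that face. Examples are negative entropy and $\|x\|_2^2$, which gives lazy projected gradient descent. The two agents may use different regularizers.

**Theorem 5.1.** *Under FTRL with such regularizers, the bound of $F+s$ rounds in Theorem 3.1 holds for the same games and starts. If the regularizers are invariant under permutations of the strategies, then the lower bound of Theorem 4.1 holds whenever both initial score vectors are nonincreasing.*

*Proof.* Only Proposition 3.6 needs to be adapted for the upper bound. In its proof, replace $\ln u$ on $S$ by the gradient $g$ of the restriction of $h$ to the face $\Delta(S)$, taken at $u/|u|$. This gradient is continuous in $u$, since $h$ is convex and differentiable there. The map $\Lambda$ is continuous and ignores constant shifts, so (a) still holds.

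As $G\to\infty$ in (b), the probability outside $S$ tends to zero, because $h$ is bounded. Every limit point of $\Lambda_S(u;p)$ then maximizes $\langle g,x\rangle-h(x)$ on $\Delta(S)$, and the unique maximizer is $u/|u|$. The same argument applies to convergent sequences of $u$. Hence (b) holds with error $o(1)$, uniformly on compact sets of $u$. The rest of the proof is unchanged, with $o(1)$ in place of $O(\theta)$.

The lower bound uses only that $p_i\ge p_j$ implies $\Lambda(p)_i\ge\Lambda(p)_j$. If this failed for a permutation-invariant $h$, exchanging the two probabilities would produce a second maximizer, contrary to strict convexity. □

## 6 CONCLUSIONS

The three-round maneuver of [2] is the smallest instance of a pivoting method that MWU can execute in almost every two-player zero-sum game. With free nonnegative step sizes, higher accuracy calls for longer steps but no additional rounds. The number of rounds must grow with the number of strategies, and for rank-two games in general position we have found it up to an additive constant.

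For unrestricted rank our bounds do not match: the worst case lies between $2m-2$ and $2^m+3m$. Our schedules let the column player forget her past at every move, and schedules that use the memory of both agents might be much shorter. We also leave open games that are not in general position, and zero-sum polymatrix games.

## REFERENCES

[1] S. Aubry and G. Abramovici. 1990. Chaotic trajectories in the standard map: The concept of anti-integrability. *Physica D* 43.

[2] J. P. Bailey and G. Piliouras. 2018. Multiplicative Weights Update in Zero-Sum Games. In *ACM EC*.

[3] M. Bowling and M. Veloso. 2002. Multiagent learning using a variable learning rate. *Artificial Intelligence* 136.

[4] Y. K. Cheung and G. Piliouras. 2019. Vortices Instead of Equilibria in MinMax Optimization: Chaos and Butterfly Effects of Online Learning in Zero-Sum Games. In *COLT*.

[5] G. B. Dantzig, L. R. Ford, and D. R. Fulkerson. 1956. A primal-dual algorithm for linear programs. In *Linear Inequalities and Related Systems*. Princeton University Press.

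[6] C. Daskalakis and I. Panageas. 2019. Last-Iterate Convergence: Zero-Sum Games and Constrained Min-Max Optimization. In *ITCS*.

[7] M. Grohe, K. Kersting, M. Mladenov, and E. Selman. 2014. Dimension Reduction via Colour Refinement. In *ESA*.

[8] H. Hadiji and S. Sachs. 2026. Stability and Convergence of Optimistic Exponential Weights with Asymmetric Step Sizes in Bimatrix Games. arXiv:2607.07517.

[9] H. Hadiji, S. Sachs, T. van Erven, and W. M. Koolen. 2023. Towards Characterizing the First-order Query Complexity of Learning (Approximate) Nash Equilibria in Zero-sum Matrix Games. In *NeurIPS*.

[10] M. R. Hestenes and E. Stiefel. 1952. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49.

[11] P. McMullen. 1970. The maximum numbers of faces of a convex polytope. *Mathematika* 17.

[12] F. Orabona. 2026. Last-Iterate Convergence of Optimistic Multiplicative Weight Update. arXiv:2606.11773.

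[13] T. Shinbrot, E. Ott, C. Grebogi, and J. A. Yorke. 1990. Using chaos to direct trajectories to targets. *Physical Review Letters* 65.

[14] H. Shugart and J. M. Altschuler. 2025. Negative Stepsizes Make Gradient-Descent-Ascent Converge. arXiv:2505.01423.

## A PROOF OF THEOREM 3.8

Let $\mathcal P$ be a partition of the rows and $\mathcal Q$ a partition of the columns. Call the pair *balanced* if each class can be given a fully supported distribution with the following property: for all $P\in\mathcal P$ and $Q\in\mathcal Q$, the distribution on $Q$ ties the rows of $P$, and the distribution on $P$ ties the columns of $Q$.

**Lemma A.1.** *In almost every game, a balanced pair either has one class on each side or consists entirely of singletons.*

*Proof.* Let $\mathcal P$ and $\mathcal Q$ have $\alpha$ and $\beta$ classes, and fix the distributions. An admissible block $A_{PQ}$ is a constant matrix plus a matrix annihilated on the left and on the right by the two distributions. Such blocks form a space of dimension $1+(|P|-1)(|Q|-1)$, and so of codimension $|P|+|Q|-2$. The total codimension is $\beta(m-\alpha)+\alpha(n-\beta)$.

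The distributions have $(m-\alpha)+(n-\beta)$ parameters. The games in which the pair is balanced therefore form a semialgebraic set of codimension at least

$$(\beta-1)(m-\alpha)+(\alpha-1)(n-\beta).$$

Since $m,n\ge2$, this is positive unless $(\alpha,\beta)$ is $(1,1)$ or $(m,n)$. □

*Proof of Theorem 3.8.* Let $A$ be in general position and satisfy the conclusion of Lemma A.1. Fix a start, which we may assume is not an equilibrium.

Let $\mathcal R_t$ be the set of profiles reachable in $t$ rounds. These sets increase with $t$, and each is the image of $[0,\infty)^{2t}$ under a real-analytic map. Let $\mathcal P_t$ group the rows that are tied at every profile of $\mathcal R_t$, and define $\mathcal Q_t$ likewise for the columns. We claim that

$$\operatorname{span}\{y:(x,y)\in\mathcal R_{t+1}\}=\operatorname{span}\{y^0|_Q:Q\in\mathcal Q_t\}.\tag{6}$$

Columns in one class of $\mathcal Q_t$ receive equal payoffs in each of the first $t+1$ rounds. Hence $y$ stays proportional to $y^0$ on each class, which gives one inclusion.

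For the other inclusion, note that finitely many nonzero analytic functions of the step sizes can be made nonzero simultaneously. So at some $(x,y)\in\mathcal R_t$, the vector $A^\top x$ takes distinct values $c_Q$ on distinct classes. A further step $b$ gives a positive multiple of $\sum_Qe^{-bc_Q}\,y|_Q$. Distinct exponentials are linearly independent, so these vectors span the right-hand side of (6). The analogous identity holds for the row player.

The partitions $\mathcal P_0,\mathcal P_2,\mathcal P_4,\dots$ successively refine one another, and at most $m-1$ of the refinements are strict. Hence $\mathcal P_{t+2}=\mathcal P_t$ for some $t\le2m-2$. By (6) and its analogue, the pair $(\mathcal P_t,\mathcal Q_{t+1})$ is balanced, with the distributions induced by $x^0$ and $y^0$.

If this pair had one class on each side, the start would be an equilibrium. So all its classes are singletons. By (6), the column strategies reachable in $t+2\le2m$ rounds span $\mathbb R^n$.

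Each hyperplane in Theorem 3.1 therefore defines a nonzero analytic function of the step sizes of the first $2m$ rounds, and some schedule avoids all of the hyperplanes. Theorem 3.1 then applies. The total number of rounds is at most $2m+F+s\le2^m+3m-1$. □
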